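\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage[round, authoryear]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true, citecolor=blue, linkcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}

\begin{document}

\title{Total Variation Stability of Density-Based Clustering\\ at All Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variability of the cluster tree of a kernel density estimator with bandwidth $h$ can be measured by the total variation distance $\Gamma_n(h)$ between the estimators built from two independent samples of size $n$. Rinaldo, Singh, Nugent and Wasserman bounded $\Gamma_n$ from above on a finite grid of bandwidths and from below at a single bandwidth, and asked for a uniform lower bound. We show that, for every distribution on $\R^d$, the curve $\Gamma_n$ stays within $(\sqrt{\log\log n}+O_P(1))/\sqrt n$ of its mean over all $h>0$. This rate is exact: for every density, the largest deviation is asymptotic to $\sigma_K\sqrt{\log\log n/n}$, where $\sigma_K$ is an explicit constant that depends only on the kernel. A localized form of the inequality gives matching upper and lower bounds on $\Gamma_n(h)$, simultaneously over any bounded range of bandwidths, for every distribution other than a point mass.
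\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

In density-based clustering, the clusters of a density $p$ at level $\lambda$ are the connected components of $\{u: p(u)>\lambda\}$, and the clusters at all levels form the {\em cluster tree} \citep{hartigan}. Given a sample $X=(X_1,\ldots,X_n)$ from a distribution $P$ on $\R^d$, one estimates the tree from the level sets $\widehat L_{h,X}(\lambda)=\{u:\hat p_{h,X}(u)>\lambda\}$ of a kernel density estimator $\hat p_{h,X}$ with bandwidth $h$. To see how reproducible the result is, \citet{rsnw} take a second, independent sample $Y$ of the same size and compute the {\em total variation instability}
\begin{equation}\label{eq:Gamma}
\Gamma_n(h)=\frac12\int|\hat p_{h,X}(u)-\hat p_{h,Y}(u)|\,du
=\frac12\int_0^\infty \mathrm{vol}\bigl(\widehat L_{h,X}(\lambda)\,\Delta\,\widehat L_{h,Y}(\lambda)\bigr)\,d\lambda .
\end{equation}
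The second expression, which comes from Fubini's theorem, shows that $\Gamma_n(h)$ adds up the disagreement between the two trees over all levels. They propose to use the smallest $h$ at which $\Gamma_n(h)$ falls below a given tolerance. This rule looks at the entire curve $h\mapsto\Gamma_n(h)$, so its analysis calls for bounds that are uniform in $h$.

Their theorem on $\Gamma_n$ (Theorem 4.12 of the arXiv version) concerns compactly supported densities and contains two bounds. The upper bound has order $\sqrt{\log n/(nh^d)}$ and holds on a finite set of bandwidths. The lower bound has order $1/\sqrt{nh^d}$. It holds at one bandwidth at a time, for the spherical kernel, and when balls of radius $h$ centered in the support have mass of order $h^d$. A uniform lower bound is posed there as an open problem.

In this paper we determine the behavior of the whole curve. Write $\gamma_n(h)=\E\,\Gamma_n(h)$. Our main results are the following.
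\begin{enumerate}
\item For every $P$, $\sup_{h>0}|\Gamma_n(h)-\gamma_n(h)|\le(\sqrt{\log\log n}+C+t)/\sqrt n$ with probability at least $1-e^{-t^2}$, where $C$ depends only on the kernel (Theorem \ref{thm:conc}).
\item For every $P$ with a density, the supremum is asymptotic to $\sigma_K\sqrt{\log\log n/n}$, with a constant $\sigma_K>0$ that does not depend on $P$ (Theorem \ref{thm:exact}).
\item For every $P$ other than a point mass, $\Gamma_n(h)$ lies between two constant multiples of an explicit function of $n$, $h$ and $P$, simultaneously for all $h$ in a bounded range (Theorem \ref{thm:bounds}). In the setting of \citet{rsnw} this function has order $\min\{1,1/\sqrt{nh^d}\}$. This solves their open problem, and it removes both the logarithm and the grid from their upper bound.
\end{enumerate}

Much is known at a single bandwidth. \citet{devroye88,devroye91} showed that the $L_1$ error of a kernel estimator has fluctuations of order at most $n^{-1/2}$. Its asymptotic normality, with variance $\sigma_K^2/n$, goes back to \citet{csorgo}. \citet{gmz} proved it for every density on the line, and extended it to a process indexed by a class of kernels, along one sequence of bandwidths. For varying $h$, \citet{einmahl} bound the sup-norm error and \citet{gl} give upper envelopes for $L_s$ norms. Neither gives lower bounds or locates the norm relative to its mean. The closest distribution-free result that we know of is Theorem 3.3 of \citet{hore}, on confidence bounds for the total variation distance between two smoothed distributions. Those bounds are made uniform in $h$ by passing to monotone envelopes, and have a margin of order $\sqrt{\log n/n}$. They allow two different distributions and any kernel, with explicit constants. We treat two samples from the same distribution and compactly supported kernels, and we control the curve itself at the optimal rate. A factor $\sqrt{\log\log n}$ is a familiar price for searching over about $\log n$ scales \citep{spokoiny,armstrong}. The difficulty here is that an arbitrary $P$ can have structure on any number of scales.

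Section \ref{sec:prelim} fixes the notation and the assumptions, and gives the order of $\gamma_n$. The main results are stated in Section \ref{sec:stability} and illustrated in Section \ref{sec:examples}. Section \ref{sec:discussion} lists some remaining questions, and Section \ref{sec:proofs} contains all the proofs. Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $d$ and the kernel, and they may differ from line to line.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $\|x\|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $\|f\|_1$, $\|f\|_2$ for norms with respect to Lebesgue measure. For a random variable $Z$, let $\overline Z=Z-\E Z$ and $\|Z\|_{L^q}=(\E|Z|^q)^{1/q}$. The restriction of a signed measure $\mu$ to a set $A$ is $\mu|_A$. Let $\cQ_h$ be the partition of $\R^d$ into the cubes $h(z+[0,1)^d)$, $z\in\mathbb Z^d$.

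Throughout, $n\ge3$, and $X$ and $Y$ are independent i.i.d.\ samples of size $n$ from $P$, with empirical measures $\widehat P_X$ and $\widehat P_Y$. With $K_h(u)=h^{-d}K(u/h)$, we set $\hat p_{h,X}=K_h*\widehat P_X$ and $p_h=K_h*P$. The map $h\mapsto K_h$ is continuous in $L_1$. Hence $\Gamma_n$ and $\gamma_n$ are continuous functions with values in $[0,1]$, and the suprema below are measurable.

\subsection{Assumptions}

The distribution $P$ is an arbitrary Borel probability measure on $\R^d$, except where a statement asks for more. The kernel always satisfies the following two conditions.
\begin{itemize}
\item[(K0)] \textit{Compact support.} $K$ is a bounded probability density that vanishes outside $B(0,1)$.
\item[(K1)] \textit{Regularity in mean square.} There are $a\in(0,1]$ and $C_0<\infty$ such that $\|K(\cdot+y)-K\|_2\le C_0\|y\|^a$ for all $y\in\R^d$.
\end{itemize}
The spherical kernel satisfies (K1) with $a=1/2$, and the Epanechnikov kernel with $a=1$. In place of (K1), \citet{rsnw} use the usual entropy condition:
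\begin{itemize}
\item[(VC)] There are $C_1$ and $v$ such that, for each probability measure $\mu$ and each $\epsilon\in(0,1)$, the class $\{K((x-\cdot)/s):x\in\R^d,\ s>0\}$ can be covered by $C_1\epsilon^{-v}$ balls of radius $\epsilon$ in $L_2(\mu)$.
\end{itemize}
The first part of the next lemma shows that no generality is lost by working with (K1).

\begin{lemma}\label{lem:kernel}
Assume (K0).
\begin{enumerate}
\item Condition (VC) implies (K1) with $a=1/(v+2)$.
\item Condition (K1) implies that, for $j\in\{1,2\}$, $y\in\R^d$ and $1\le s\le e$,
\[
\|K(\cdot+y)-K\|_j\le C\|y\|^a\quad\text{and}\quad\|K_s-K\|_j\le C(\log s)^a .
\]
\end{enumerate}
\end{lemma}

\subsection{The Expected Instability}

The size of $\gamma_n(h)$ is governed by the masses of the cubes of side $h$. Define
\begin{equation}\label{eq:psi}
\psi_n(h)=\sum_{Q\in\cQ_h}\min\Bigl\{P(Q),\sqrt{P(Q)/n}\Bigr\},
\end{equation}
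and note that $n^{-1/2}\le\psi_n(h)\le1$. Sums of this form describe the $L_1$ error of the empirical measure of a discrete distribution \citep{berend}. The next lemma is the analogue for kernel estimators.

\begin{lemma}\label{lem:mean}
For all $P$, $n$ and $h$, \ $c\,\psi_n(h)-n^{-1/2}\le\gamma_n(h)\le C\psi_n(h)$.
\end{lemma}

If $P$ is spread evenly over $k$ cubes, with $1\ll k\le n$, then $n\gamma_n(h)^2$ has order $k$. One can therefore think of $n\gamma_n(h)^2$ as the effective number of cells at resolution $h$.

\section{Stability}
\label{sec:stability}

We begin with an informal account of the argument. Consider the entropy of $P$ at resolution $h$,
\begin{equation}\label{eq:entropy}
\cE(h)=-\int\log P(B(x,h))\,dP(x).
\end{equation}
If $\cE$ is nearly constant over a range of bandwidths, however long, then most of the mass of $P$ sits in small, well separated clumps. In that range the kernel estimator only counts the observations in each clump, so $\Gamma_n-\gamma_n$ hardly moves. A new fluctuation of size $n^{-1/2}$ thus requires the entropy to change by a constant. A sample of size $n$ can only detect $O(\log n)$ units of entropy, and the largest of $O(\log n)$ sub-Gaussian fluctuations has order $\sqrt{\log\log n/n}$.

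\subsection{Concentration at All Bandwidths}

Let
\[
\ell_n(h)=\log\log\bigl(3+n\gamma_n(h)^2\bigr).
\]

\begin{theorem}\label{thm:conc}
There is a constant $C$, depending only on $d$ and $K$, such that the following hold for every distribution $P$, every $n\ge3$ and every $t\ge0$.
\begin{enumerate}
\item (Global bound.)
\[
\PP\left(\sup_{h>0}|\Gamma_n(h)-\gamma_n(h)|\le\frac{\sqrt{\log\log n}+C+t}{\sqrt n}\right)\ge1-e^{-t^2}.
\]
\item (Localized bound.)
\[
\PP\left(|\Gamma_n(h)-\gamma_n(h)|\le\frac{2\sqrt{\ell_n(h)}+C+t}{\sqrt n}\ \text{ for all }h>0\right)\ge1-e^{-t^2}.
\]
\end{enumerate}
\end{theorem}

The localization matters for lower bounds. At a fixed bandwidth $\gamma_n(h)$ typically has order $n^{-1/2}$, which is smaller than the margin in part 1. In part 2, the price of uniformity at $h$ is only the iterated logarithm of the effective number of cells.

\subsection{The Exact Size of the Fluctuations}

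Let $\rho(y)=\|K\|_2^{-2}\int K(z)K(z+y)\,dz$ and
\begin{equation}\label{eq:sigma}
\sigma_K^2=\frac2\pi\,\|K\|_2^2\int_{\R^d}\Bigl(\sqrt{1-\rho(y)^2}+\rho(y)\arcsin\rho(y)-1\Bigr)dy .
\end{equation}
The integrand is continuous, nonnegative, compactly supported and positive at $0$, so $0<\sigma_K<\infty$.

\begin{theorem}\label{thm:exact}
Suppose that $P$ has a Lebesgue density. Then, in probability and in mean square,
\[
\sqrt{\frac n{\log\log n}}\,\sup_{h>0}\bigl(\Gamma_n(h)-\gamma_n(h)\bigr)\to\sigma_K
\quad\text{and}\quad
\sqrt{\frac n{\log\log n}}\,\inf_{h>0}\bigl(\Gamma_n(h)-\gamma_n(h)\bigr)\to-\sigma_K .
\]
\end{theorem}

The density need not be bounded or continuous, and its tails are arbitrary. Thus the rate in Theorem \ref{thm:conc} is attained by every absolutely continuous distribution.

\subsection{Uniform Upper and Lower Bounds}

For $0<H<\infty$ let
\[
v_H=\max_{\|\omega\|\le1/H}\Bigl(1-\bigl|\E e^{i\omega\cdot X_1}\bigr|^2\Bigr).
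\]
This number is positive unless $P$ is a point mass, in which case $\Gamma_n\equiv0$.

\begin{theorem}\label{thm:bounds}
Fix $\delta\in(0,1)$.
\begin{enumerate}
\item (Upper bound.) For every $P$ and $n$,
\[
\PP\Bigl(\Gamma_n(h)\le\bigl(C+\sqrt{\log(1/\delta)}\bigr)\,\psi_n(h)\ \text{ for all }h>0\Bigr)\ge1-\delta .
\]
\item (Lower bound.) If $P$ is not a point mass, $H<\infty$ and $n\ge C/(v_H\delta^2)$, then
\[
\PP\left(\Gamma_n(h)\ge\frac{c\,\delta\sqrt{v_H}}{\sqrt{\log(e/\delta)}}\;\psi_n(h)\ \text{ for all }0<h\le H\right)\ge1-\delta .
\]
\item (Relative error.) If $P$ has no atoms and $H_n\to0$, then, in probability,
\[
\sup_{0<h\le H_n}\left|\frac{\Gamma_n(h)}{\gamma_n(h)}-1\right|\to0 .
\]
\end{enumerate}
\end{theorem}

For densities, the bounds take the form considered by \citet{rsnw}.

\begin{corollary}\label{cor:density}
Suppose that $P$ has a density $p$, and fix $H<\infty$ and $\delta\in(0,1)$.
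\begin{enumerate}
\item There is $t_1>0$ such that, for all large $n$,
\[
\PP\Bigl(\Gamma_n(h)\ge t_1\min\{1,(nh^d)^{-1/2}\}\ \text{ for all }0<h\le H\Bigr)\ge1-\delta .
\]
\item If $\E\|X_1\|^r<\infty$ for some $r>d$, there is $t_2<\infty$ such that, for all $n$,
\[
\PP\Bigl(\Gamma_n(h)\le t_2\min\{1,(nh^d)^{-1/2}\}\ \text{ for all }0<h\le H\Bigr)\ge1-\delta .
\]
\item If $p$ is bounded and compactly supported, $h_n\le H_n\to0$ and $nh_n^d\to\infty$, then, in probability,
\[
\sup_{h_n\le h\le H_n}\left|\sqrt{nh^d}\,\Gamma_n(h)-\frac{\|K\|_2}{\sqrt\pi}\int\sqrt p\,\right|\to0 .
\]
\end{enumerate}
\end{corollary}

\noindent{\bf Remarks.}
\begin{enumerate}
\item Part 1 of the corollary is the uniform lower bound asked for by \citet{rsnw}. The constants $t_1$ and $t_2$ depend on $P$, $K$, $H$ and $\delta$. The minimum with $1$ is needed because $\Gamma_n\le1$.
\item Part 2 of the theorem cannot hold for all $h>0$, since $\Gamma_n(h)\to0$ as $h\to\infty$ while $\psi_n(h)\ge n^{-1/2}$.
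\end{enumerate}

\subsection{Choosing the Bandwidth}

The stability rule is meant to find a bandwidth at which the cluster structure of $p_h$ is estimated reliably. The corresponding error is $\Lambda_n(h)=\frac12\|\hat p_{h,X}-p_h\|_1$. As in \eqref{eq:Gamma}, it adds up the error of the estimated level sets over all levels. The observed instability controls this error at all bandwidths at once.

\begin{corollary}\label{cor:select}
For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$, depending only on $\epsilon$, $d$ and $K$, such that, for all $P$, $n$ and $\delta\in(0,1)$,
\[
\PP\left(\Lambda_n(h)\le(1+\epsilon)\Gamma_n(h)+C_\epsilon\sqrt{\frac{\log(e/\delta)}n}\ \text{ for all }h>0\right)\ge1-\delta .
\]
\end{corollary}

In particular, let $\hat h$ be any data-driven bandwidth with $\Gamma_n(\hat h)\le\beta_n$, where $\sqrt n\beta_n\to\infty$. Then $\Lambda_n(\hat h)\le(1+o_P(1))\beta_n$, uniformly in $P$.

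\section{Examples}
\label{sec:examples}

\subsection{A Mixture of Normals}

The running example of \citet{rsnw} is a mixture of three normal distributions on the line. Its support is unbounded, so it falls outside their theorem. Corollary \ref{cor:density} applies, and shows that $\Gamma_n(h)$ has order $\min\{1,(nh)^{-1/2}\}$ on all of $(0,H]$. For the uniform kernel on $[-1,1]$ we have $\|K\|_2^2=1/2$ and $\rho(y)=(1-|y|/2)_+$, so the constant in Theorem \ref{thm:exact} is $\sigma_K=\sqrt{3/2-4/\pi}\approx0.476$.

\subsection{Lower-Dimensional Supports}

Suppose that $a_1h^m\le P(B(x,h))\le a_2h^m$ for all $h\le1$ and all $x$ in the support, where $a_1,a_2,m>0$. An example is the uniform distribution on a compact smooth submanifold of dimension $m$. For $h\le1$, each cube of $\cQ_h$ has mass $O(h^m)$, and $O(h^{-m})$ cubes meet the support. Hence $\psi_n(h)$ has order $\min\{1,(nh^m)^{-1/2}\}$. By Theorem \ref{thm:bounds} so does $\Gamma_n(h)$, uniformly in $h\le1$.

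\subsection{Two Atoms}

Let $P$ be uniform on two points. For small $h$, $\Gamma_n(h)=|B-B'|/n$, where $B$ and $B'$ are independent Binomial$(n,1/2)$ variables, and $\psi_n(h)=\sqrt{2/n}$. So $\Gamma_n(h)/\psi_n(h)$ converges in law to a half-normal variable. This shows that the factor $\delta$ in part 2 of Theorem \ref{thm:bounds} is needed, and that part 3 can fail when $P$ has atoms.

\section{Discussion}
\label{sec:discussion}

We have shown that the instability curve follows its mean at all bandwidths and for all distributions, and we have found the exact size of the largest deviation for every density. Several questions remain.

The leading constant in Theorem \ref{thm:conc} is $1$, while densities attain $\sigma_K$. We do not know the best constant that is valid for all $P$. The additive constant that our proof gives grows quickly with $d$, and the proof uses the compact support of $K$, so it does not cover the Gaussian kernel.

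\citet{rsnw} also study the instability of a single level set. Our results concern the integral over all levels in \eqref{eq:Gamma}. They rely on the fact that one observation changes $\Gamma_n$ by at most $1/n$, which fails at a fixed level. An analogue of Theorem \ref{thm:exact} for one level would need a different argument.

\section{Proofs}
\label{sec:proofs}

We use Poissonization, as \citet{gmz} do. Extend $X$ and $Y$ to infinite i.i.d.\ sequences, let $N_+$ and $N_-$ be Poisson$(n)$ variables independent of each other and of the data, and put
\[
\eta_+=\sum_{i\le N_+}\delta_{X_i},\qquad\eta_-=\sum_{i\le N_-}\delta_{Y_i},\qquad\nu=\eta_+-\eta_- .
\]
The signed measure $\nu$ is symmetric, and its restrictions to disjoint sets are independent. For bounded $g$ and even $j$, the $j$th cumulant of $\nu(g)=\int g\,d\nu$ is $2n\int g^jdP$. For a Borel set $A$ define
\[
\Gamma_n^A(h)=\tfrac12\bigl\|K_h*\bigl((\widehat P_X-\widehat P_Y)|_A\bigr)\bigr\|_1,\qquad
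F^A(h)=\|K_h*(\nu|_A)\|_1,\qquad
G^A(h)=\overline{F^A(h)}/\sqrt n ,
\]
and $\gamma_n^A=\E\Gamma_n^A$. We omit $A$ when $A=\R^d$. For all $h$ we have $|F^A(h)-2n\Gamma_n^A(h)|\le|N_+-n|+|N_--n|$, and therefore
\begin{equation}\label{eq:depois}
\sup_{h>0}\Bigl|\gamma_n^A(h)-\frac{\E F^A(h)}{2n}\Bigr|\le\frac1{\sqrt n},\qquad
\E\sup_{h>0}\Bigl|\sqrt n\,\overline{\Gamma_n^A(h)}-\tfrac12G^A(h)\Bigr|\le2 .
\end{equation}

Next, let $Z$ be the supremum, over any fixed set of bandwidths, of $\sqrt n\,\overline{\Gamma_n(h)}$, of its negative, or of its absolute value. Changing one of the $2n$ observations changes $Z$ by at most $n^{-1/2}$. The bounded differences inequality \citep{mcdiarmid} gives, for $t\ge0$,
\begin{equation}\label{eq:mcd}
\E e^{\pm t\overline Z}\le e^{t^2/4},\qquad\PP(\pm\overline Z>t)\le e^{-t^2}.
\end{equation}

Finally, we color the cube $h(z+[0,1)^d)$ by the class of $z$ modulo $4$. There are $4^d$ colors, and distinct cubes of $\cQ_h$ with the same color are at distance at least $3h$.

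\pf{Lemma \ref{lem:kernel}}
(1) The functions $k_{x,s}=K((x-\cdot)/s)$, for $(x,s)\in[0,1]^d\times[1,2]$, vanish outside a fixed ball. Apply (VC) to the uniform distribution on that ball. For each $\epsilon\in(0,1)$ we obtain a closed set $E$ of parameters, with Lebesgue measure $|E|\ge c\epsilon^v$, such that $\{k_{x,s}:(x,s)\in E\}$ has $L_2$ diameter at most $\epsilon$. Let $g$ be the average of $k_{x,s}$ over $E$. If $\cF$ denotes the Fourier transform and $E_s$ the section of $E$ at $s$, then
\[
\cF g(\omega)=|E|^{-1}\int_1^2s^d\,\cF K(-s\omega)\,\cF1_{E_s}(\omega)\,ds .
\]
The one-dimensional marginals of $K$ are uniformly bounded densities. By Plancherel's theorem on the line, $\int_1^2|\cF K(-s\omega)|^2ds\le C/\|\omega\|$. The Cauchy--Schwarz inequality and Plancherel's theorem on $\R^d$ now give
\[
\int\|\omega\|\,|\cF g(\omega)|^2d\omega\le C|E|^{-2}\int_1^2|E_s|\,ds\le C\epsilon^{-v}.
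\]
Since $|e^{it}-1|^2\le2|t|$, it follows that $\|g(\cdot+y)-g\|_2^2\le C\|y\|\epsilon^{-v}$. Comparing $g$ with one $k_{x,s}$, $(x,s)\in E$, we get $\|K(\cdot+y)-K\|_2\le2\epsilon+C(\|y\|\epsilon^{-v})^{1/2}$. For $0<\|y\|<1$ take $\epsilon=\|y\|^{1/(v+2)}$. For $\|y\|\ge1$ the claim is trivial.

(2) Each difference is supported on a set of bounded measure, so it is enough to take $j=2$, and only the second inequality needs proof. Let $\theta=\log s>0$, let $\varphi$ be a smooth density supported in $B(0,1)$, and put $g=K*\varphi_\theta$. By (K1), $\|g-K\|_2\le C\theta^a$, and so also $\|g_s-K_s\|_2\le C\theta^a$. From $\nabla g=\int(K(\cdot-y)-K)\nabla\varphi_\theta(y)\,dy$ we get $\|\nabla g\|_2\le C\theta^{a-1}$. As $g$ vanishes outside $B(0,2)$, this gives $\|\partial_tg_t\|_2\le C\theta^{a-1}$ for $1\le t\le e$. Integrating over $1\le t\le s$ yields $\|g_s-g\|_2\le C\theta^a$. \qed

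\pf{Lemma \ref{lem:mean}}
We have $\gamma_n(h)\le\sum_{Q\in\cQ_h}\gamma_n^Q(h)$ and $\gamma_n^Q(h)\le P(Q)$. The function $K_h*((\widehat P_X-\widehat P_Y)|_Q)$ vanishes outside a cube of side $3h$, and its expected squared $L_2$ norm is at most $2P(Q)\|K\|_2^2/(nh^d)$. By the Cauchy--Schwarz inequality, $\gamma_n^Q(h)\le C\sqrt{P(Q)/n}$. This proves the upper bound.

For the lower bound, let $U$ be the union of the cubes of one color. Since $\nu|_{U^c}$ is symmetric and independent of $\nu|_U$, we have $\E F(h)\ge\E F^U(h)$. The functions $K_h*(\nu|_Q)$, $Q\subset U$, have disjoint supports, so $F^U(h)\ge\sum_{Q\subset U}|\nu(Q)|$. The variable $\nu(Q)$ has second moment $m=2nP(Q)$ and fourth moment $3m^2+m$. By H\"older's inequality,
\[
\E|\nu(Q)|\ge\frac m{\sqrt{3m+1}}\ge\frac12\min\{m,\sqrt m\}.
\]
Averaging over the colors gives $\E F(h)\ge cn\psi_n(h)$, and \eqref{eq:depois} completes the proof. \qed

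\medskip
The proof of Theorem \ref{thm:conc} rests on four lemmas. The first shows that a small change of the kernel has a small effect on the {\em centered} $L_1$ norm. The bound does not depend on the number of occupied cells, although the effect on the mean does.

\begin{lemma}\label{lem:compare}
Let $k(u,x)$ and $k'(u,x)$ be bounded Borel functions on $\R^d\times\R^d$ that vanish when $\|u-x\|>r$. Put $F_k=\int|\nu(k(u,\cdot))|\,du$ and $w(x)=r^{d/2}\|k(\cdot,x)-k'(\cdot,x)\|_2$. Then, for all $q\ge2$,
\[
\bigl\|\overline{F_k}-\overline{F_{k'}}\bigr\|_{L^q}\le C\left(\Bigl(qn\int w^2dP\Bigr)^{1/2}+q\sup_xw(x)\right).
\]
\end{lemma}

\pf{Lemma \ref{lem:compare}}
We first recall a standard inequality \citep[see][]{wu}. Let $W$ be a function of a Poisson process $\eta$ with finite intensity $\mu$. Suppose that adding a point at $x$ changes $W$ by at most $\beta(x)$, where $\beta$ is bounded. Then, with $\phi(t)=e^t-1-t$,
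\begin{equation}\label{eq:bennett}
\log\E e^{t\overline W}\le\int\phi(|t|\beta)\,d\mu,\qquad t\in\R .
\end{equation}
To verify this, write $\eta$ as a sum of $m$ independent Poisson processes $\eta_i$ with intensity $\mu/m$, and let $R_i=\eta_i(\beta)$. The $i$th increment of the Doob martingale of $W$ is at most $R_i+\E R_i$ in absolute value. Hence the left side of \eqref{eq:bennett} is at most $m\,\E\phi(|t|(R_1+\E R_1))$. The event that $\eta_1$ does not have exactly one point contributes $O(m^{-2})$ to this expectation, so the bound tends to the right side of \eqref{eq:bennett} as $m\to\infty$.

Let $g=k-k'$. For $Q\in\cQ_r$ define
\[
Z_Q=\int_Q\bigl(|\nu(k(u,\cdot))|-|\nu(k'(u,\cdot))|\bigr)du,\qquad W_Q=\int_Q|\nu(g(u,\cdot))|\,du,
\]
and put $w_Q(x)=r^{d/2}\|g(\cdot,x)1_Q\|_2$ and $v_Q=2n\int w_Q^2dP$. Then $|Z_Q|\le W_Q$ and $\sum_Qw_Q^2=w^2$. By the Cauchy--Schwarz inequality, $(\E W_Q)^2\le v_Q$, and adding a point at $x$ to $\eta_+$ or $\eta_-$ changes $W_Q$ by at most $w_Q(x)$.

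Suppose that $2|t|\sup w\le1$. Since $\phi(s)\le s^2$ on $[0,1]$, \eqref{eq:bennett} gives $\E e^{\pm2t\overline{W_Q}}\le e^{4t^2v_Q}$. Let $Z_Q'$ be an independent copy of $Z_Q$. By Jensen's inequality and the convexity of $\cosh$,
\[
\E e^{t\overline{Z_Q}}\le\E\cosh\bigl(t(Z_Q-Z_Q')\bigr)\le\E\cosh(2tW_Q)\le\cosh(2t\,\E W_Q)\,e^{4t^2v_Q}\le e^{6t^2v_Q}.
\]
The variable $Z_Q$ depends only on the points within distance $r$ of $Q$, so the variables belonging to one color are independent. Also $\sum_Q\E|Z_Q|<\infty$. The sum $S$ of the $\overline{Z_Q}$ over one color therefore satisfies $\E e^{tS}\le e^{t^2V}$, where $V=12n\int w^2dP$. Using $|S|^q\le(q/t)^qe^{t|S|}$ with $t=\min\{\sqrt{q/V},1/(2\sup w)\}$, we obtain $\|S\|_{L^q}\le C(\sqrt{qV}+q\sup w)$. Summing over the colors proves the lemma. \qed

\medskip
We use Lemma \ref{lem:compare} to delete points, to change the bandwidth and to move points. Let $2\le q\le\sqrt n$ and $k(u,x)=K_h(u-x)1_A(x)$. Replacing $A$ by a Borel subset $A'$ gives
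\begin{equation}\label{eq:delete}
\|G^A(h)-G^{A'}(h)\|_{L^q}\le C\sqrt q\,\Bigl(\sqrt{P(A\setminus A')}+\sqrt{q/n}\Bigr).
\end{equation}
In particular $\|G^A(h)\|_{L^q}\le C\sqrt q$. Replacing $h$ by $h'$ and using Lemma \ref{lem:kernel} gives
\begin{equation}\label{eq:dilate}
\|G^A(h)-G^A(h')\|_{L^q}\le C\sqrt q\,\bigl(\log(h'/h)\bigr)^a,\qquad h\le h'\le eh .
\end{equation}
We call $\log(h'/h)$ the {\em logarithmic length} of $[h,h']$. Lastly, let $\pi:A\to\R^d$ be a Borel map with $\|\pi(x)-x\|\le\theta h$, where $\theta\le1$. Let $F^\pi(h)=F_{k'}$ for $k'(u,x)=K_h(u-\pi(x))1_A(x)$. Taking $r=2h$ and using (K1) gives
\begin{equation}\label{eq:move}
\bigl\|G^A(h)-\overline{F^\pi(h)}/\sqrt n\bigr\|_{L^q}\le C\sqrt q\,\theta^a .
\end{equation}

Set $b=20+2/a$. The second lemma is a form of the usual chaining bound \citep[Section 2.2]{vdvw}.

\begin{lemma}\label{lem:chain}
Let $(Z_h)_{h\in I}$, $I\subset(0,\infty)$, have continuous paths, and let $q\ge2b$, $J\ge1$, $s>0$ and $\epsilon_0\in(0,1]$. Suppose that $\|Z_h\|_{L^q}\le s\epsilon_0$ for all $h\in I$. Suppose also that, for each $\epsilon\in(0,1]$, $I$ is a union of at most $J\epsilon^{-b}$ sets on each of which $\|Z_h-Z_{h'}\|_{L^q}\le s\epsilon$. Then
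\[
\Bigl\|\sup_{h\in I}|Z_h|\Bigr\|_{L^q}\le6sJ^{1/q}\sqrt{\epsilon_0}.
\]
\end{lemma}

\pf{Lemma \ref{lem:chain}}
Let $\epsilon_j=2^{-j}\epsilon_0$, and let $T_j$ contain one point from each set of the cover at level $\epsilon_j$. Link each point of $T_{j+1}$ to a point of $T_j$ at $L^q$ distance at most $s\epsilon_j$. The $L^q$ norm of a maximum of $m$ variables is at most $m^{1/q}$ times the largest of their norms. Since $b/q\le1/2$, for every $i$,
\[
\Bigl\|\max_{h\in T_i}|Z_h|\Bigr\|_{L^q}\le sJ^{1/q}\Bigl(\epsilon_0^{1/2}+\sum_{j\ge0}\epsilon_{j+1}^{-1/2}\epsilon_j\Bigr)\le6sJ^{1/q}\sqrt{\epsilon_0}.
\]
Letting $i\to\infty$ gives the same bound for any finite subset of $I$, and continuity extends it to $I$. \qed

\medskip
By \eqref{eq:dilate}, $G^A$ satisfies the covering condition of Lemma \ref{lem:chain} on any interval of logarithmic length at most $l$, where $l\ge1$, with $J=2l$ and $s=C\sqrt q$. The third lemma replaces logarithmic length by the increment of the entropy \eqref{eq:entropy}. Telescoping sums of logarithms of ratios of ball masses are used in a similar way in the theory of metric embeddings \citep{frt}. We call $P$ {\em coarse} if it is purely atomic and each of its atoms has mass at least $n^{-5}$. For such $P$, the function $\cE$ is nonincreasing and takes values in $[0,5\log n]$.

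\begin{lemma}\label{lem:cover}
Suppose that $P$ is coarse, and let $I_j=\{h:j\le\cE(h)<j+1\}$ for $j=0,1,\ldots$
\begin{enumerate}
\item For each $\epsilon\in(0,1]$, $I_j$ is a union of at most $C\epsilon^{-b}$ sets on each of which
\[
\|G^A(h)-G^A(h')\|_{L^q}\le C\sqrt q\,\epsilon
\]
for all Borel sets $A$ and all $2\le q\le\sqrt n$.
\item For all $h>0$, $\cE(h)\le C\log(3+n\gamma_n(h)^2)$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{lem:cover}}
(1) Put $\theta=\epsilon^{1/a}$. Since $\cE$ is monotone, $I_j$ is a union of at most $2\epsilon^{-20}$ intervals on each of which $\cE$ varies by at most $\epsilon^{20}$. Let $I$ be one of them, with endpoints $0\le\alpha\le\beta\le\infty$. Define its {\em core} as
\begin{equation}\label{eq:core}
\{h:\ 2\alpha/\theta<h<\beta/3\}.
\end{equation}
The rest of $I$ lies in $[\alpha,2\alpha/\theta]\cup[\beta/3,\beta]$, where the first interval is omitted if $\alpha=0$ and the second if $\beta=\infty$. It is covered by $C\theta^{-2}$ intervals of logarithmic length $\theta$, and on each of these \eqref{eq:dilate} gives the required bound. As $\epsilon^{-20}\theta^{-2}=\epsilon^{-b}$, it remains to prove the bound for any $h\le h'$ in the core.

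Let $r=\theta h/2$ and $R=3h'$. Both belong to $I$. Let $S$ be the set of atoms $x$ with $P(B(x,R))<2P(B(x,r))$. Then
\[
P(S^c)\log2\le\int\log\frac{P(B(x,R))}{P(B(x,r))}\,dP(x)=\cE(r)-\cE(R)\le\epsilon^{20}.
\]
If $P(S^c)=0$, then $G^A=G^{A\cap S}$. Otherwise $n^{-5}\le P(S^c)\le2\epsilon^{20}$, so that $\sqrt{q/n}\le n^{-1/4}\le2\epsilon$. In both cases \eqref{eq:delete} shows that replacing $A$ by $A\cap S$ changes $G^A(h)$ and $G^A(h')$ by at most $C\sqrt q\,\epsilon$ in $L^q$.

No two points $x,y\in S$ satisfy $2r<\|x-y\|\le R-r$. Indeed, suppose they do, and label them so that $P(B(x,r))\le P(B(y,r))$. These two balls are disjoint and lie in $B(x,R)$, so $P(B(x,R))\ge2P(B(x,r))$, which contradicts $x\in S$. Now $R-r>2h'\ge4r$. Hence $\|x-y\|\le2r$ is an equivalence relation on $S$, and points in different classes are more than $2h'$ apart. Let $\pi$ send each point of $A\cap S$ to a fixed representative of its class. It moves points by at most $\theta h\le\theta h'$. At both bandwidths, the kernels centered at different representatives have disjoint supports, and so
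\[
F^\pi(h)=F^\pi(h')=\sum_{\text{classes }U}|\nu(A\cap U)| .
\]
Applying \eqref{eq:move} at $h$ and at $h'$ gives $\|G^{A\cap S}(h)-G^{A\cap S}(h')\|_{L^q}\le C\sqrt q\,\epsilon$.

(2) The ball $B(x,h)$ contains the cube of $\cQ_{h/d}$ in which $x$ lies. So $\cE(h)$ is at most the Shannon entropy of the partition $\cQ_{h/d}$, which exceeds that of $\cQ_h$ by at most $d\log d$. A cube of positive mass has $P(Q)\ge n^{-5}$, and hence $\log(1/P(Q))\le10\log\min\{P(Q)^{-1/2},\sqrt n\}$. By Jensen's inequality,
\[
\cE(h)\le d\log d+10\log\sum_{Q\in\cQ_h}P(Q)\min\{P(Q)^{-1/2},\sqrt n\}=d\log d+10\log\bigl(\sqrt n\,\psi_n(h)\bigr).
\]
Lemma \ref{lem:mean} gives $\sqrt n\,\psi_n(h)\le C(1+\sqrt n\,\gamma_n(h))$, and the claim follows. \qed

\medskip
The fourth lemma holds for all distributions. For $T\ge3$, let
\[
S_T=\sup\bigl\{\sqrt n\,|\overline{\Gamma_n(h)}|:\ n\gamma_n(h)^2\le T\bigr\}.
\]

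\begin{lemma}\label{lem:expect}
For every $P$, $n\ge3$, $T\ge3$ and Borel set $A$,
\begin{align}
\E S_T&\le\sqrt{\log\log T}+C,\label{eq:ST}\\
\E\sup_{h>0}\sqrt n\,\bigl|\overline{\Gamma_n(h)}-\overline{\Gamma_n^A(h)}\bigr|&\le C\,P(A^c)^{1/4}\sqrt{\log\log n}+C.\label{eq:trunc}
\end{align}
\end{lemma}

\pf{Lemma \ref{lem:expect}}
Both left sides are at most $2\sqrt n$. We may therefore assume that $n$ is so large that $2b+\log\log n\le\sqrt n$.

{\em Step 1: coarse distributions.} Let $Z_j=\sup_{h\in I_j}\sqrt n\,|\overline{\Gamma_n(h)}|$, with $Z_j=0$ if $I_j$ is empty. Lemma \ref{lem:cover}, Lemma \ref{lem:chain} with $q=2b$, and \eqref{eq:depois} give $\E Z_j\le C$. By part 2 of Lemma \ref{lem:cover}, $S_T\le\max_{j<J}Z_j$ for an integer $J\le C\log T$. By \eqref{eq:mcd},
\[
\E\max_{j<J}\overline{Z_j}\le\inf_{t>0}\frac{\log J+t^2/4}t=\sqrt{\log J}.
\]
This proves \eqref{eq:ST}. Next, at most $1+5\log n$ of the sets $I_j$ are nonempty. By Lemma \ref{lem:cover} and \eqref{eq:delete}, we may apply Lemma \ref{lem:chain} to $G-G^A$ on $(0,\infty)$ with
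\[
q=2b+\log\log n,\qquad J=C\log n,\qquad s=C\sqrt q,\qquad\epsilon_0=\min\{1,P(A^c)^{1/2}+n^{-1/4}\}.
\]
Since $J^{1/q}\le C$, this and \eqref{eq:depois} prove \eqref{eq:trunc}.

{\em Step 2: a coarse approximation.} Let $P$ be arbitrary. Put $m=n^3$ and $N=2nm\le n^5$. Let $W=(W_1,\ldots,W_N)$ be an i.i.d.\ sample from $P$. Its empirical measure $P_N$ is coarse. Write $\gamma_n^A(h;P_N)$ for the mean of $\Gamma_n^A(h)$ when the data are drawn from $P_N$. We claim that
\begin{equation}\label{eq:approx}
\E\sup_{h>0}|\gamma_n^A(h;P_N)-\gamma_n^A(h)|\le C/n .
\end{equation}

Draw $2n$ indices from $\{1,\ldots,N\}$ without replacement, and let $(X,Y)$ be the corresponding entries of $W$. Unconditionally, these are two independent samples from $P$. Define $(X',Y')$ in the same way, but with replacement. Given $W$, these are two independent samples from $P_N$. The two draws can be coupled, independently of $W$, so that they differ with probability at most $\binom{2n}2/N\le n^{-2}$. Thus
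\[
\sup_{h>0}\bigl|\gamma_n^A(h;P_N)-\E[\Gamma_n^A(h)\mid W]\bigr|\le n^{-2}.
\]
Now permute $W$ at random and cut it into $m$ blocks of size $2n$. The blocks give i.i.d.\ copies $\Gamma^{(1)},\ldots,\Gamma^{(m)}$ of the process $\Gamma_n^A$, and $\E[\Gamma^{(l)}(h)\mid W]=\E[\Gamma_n^A(h)\mid W]$. By Jensen's inequality and symmetrization with independent random signs $\varepsilon_l$,
\begin{equation}\label{eq:symm}
\E\sup_{h>0}\bigl|\E[\Gamma_n^A(h)\mid W]-\gamma_n^A(h)\bigr|\le2\,\E\sup_{h>0}\Bigl|\frac1m\sum_{l=1}^m\varepsilon_l\Gamma^{(l)}(h)\Bigr|.
\end{equation}

Condition on $W$ and on the permutation, and put $\theta=n^{-1/a}$. The distances $\|W_i-W_j\|$ cut $(0,\infty)$ into at most $N^2$ intervals. Split each of them, as before, into its core \eqref{eq:core} and $C\theta^{-2}$ intervals of logarithmic length at most $\theta$. On each of the latter, every $\Gamma^{(l)}$ varies by at most $C\theta^a=C/n$, by Lemma \ref{lem:kernel}. The same is true on a nonempty core. To see this, note that all distances are at most $\alpha$ or at least $\beta$, and that $\beta>6\alpha$. So the points $W_i$ fall into classes of diameter at most $\alpha<\theta h$, at mutual distance at least $\beta>3h$. Moving each point to a representative of its class changes $\Gamma^{(l)}(h)$ by at most $C\theta^a$, again by Lemma \ref{lem:kernel}, and the result does not depend on $h$.

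Up to an error $C/n$, the last supremum in \eqref{eq:symm} is therefore a maximum over at most $Cn^{10+2/a}$ bandwidths. Since $0\le\Gamma^{(l)}\le1$, Hoeffding's inequality bounds its expectation by $C/n+C\sqrt{\log n/m}\le C/n$. This proves \eqref{eq:approx}.

{\em Step 3: conclusion.} Let $S_T'$ be defined like $S_T$, with $(X',Y')$ and $P_N$ in place of $(X,Y)$ and $P$. By \eqref{eq:approx} and Markov's inequality, outside an event of probability at most $C/\sqrt n$ we have $(X,Y)=(X',Y')$ and $\sup_h|\gamma_n(h;P_N)-\gamma_n(h)|\le n^{-1/2}$. When both hold, $S_T\le S'_{4T}+1$. Since $S_T\le\sqrt n$ always, Step 1, applied conditionally on $W$, gives
\[
\E S_T\le\E S'_{4T}+C\le\sqrt{\log\log(4T)}+C ,
\]
which implies \eqref{eq:ST}. In the same way, by the coupling and \eqref{eq:approx}, the left side of \eqref{eq:trunc} exceeds the mean of its analogue under $P_N$ by at most $C$. Step 1 and the inequality $\E[P_N(A^c)^{1/4}]\le P(A^c)^{1/4}$ finish the proof. \qed

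\pf{Theorem \ref{thm:conc}}
Since $\gamma_n\le1$, part 1 follows from \eqref{eq:ST} with $T=n$ and \eqref{eq:mcd}. For part 2, let $T_j=\exp(\exp(j^2))$ for $j\ge1$. By \eqref{eq:ST} and \eqref{eq:mcd},
\[
\PP\bigl(S_{T_j}>2j+C+t\ \text{ for some }j\ge1\bigr)\le\sum_{j\ge1}e^{-(j+t)^2}\le e^{-t^2}.
\]
Given $h$, take $j=\lceil\sqrt{\ell_n(h)}\rceil$. Then $n\gamma_n(h)^2\le T_j$ and $2j\le2\sqrt{\ell_n(h)}+2$. \qed

\medskip
For Theorem \ref{thm:exact} we need the first two moments of $F^A$. Parts 1 and 2 of the next lemma are versions of known computations \citep[see][]{gmz}. Part 3 says that distant scales decorrelate.

\begin{lemma}\label{lem:cov}
Suppose that $P$ has a density $p$, and that $f=p1_A$ is bounded and compactly supported. Let $h$ and $h'$ depend on $n$, with $h\le h'\to0$ and $nh^d\to\infty$. Then
\begin{enumerate}
\item $\sqrt{h^d/n}\;\E F^A(h)\to2\pi^{-1/2}\|K\|_2\int\sqrt f$;
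\item $\Var\,G^A(h)\to2P(A)\sigma_K^2$;
\item if $h/h'\to0$, then $\Cov(G^A(h),G^A(h'))\to0$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{lem:cov}}
In this proof constants may depend on $f$. Let $D_h=\sqrt{h^d/(2n)}\,K_h*(\nu|_A)$, so that $F^A(h)=\sqrt{2n/h^d}\int|D_h|$. For large $n$, $D_h$ and $D_{h'}$ vanish outside a fixed ball. The variables $D_h(u)$ and $D_{h'}(v)$ are independent when $\|u-v\|>2h'$. Hence, with $\theta=(h/h')^{d/2}$,
\begin{equation}\label{eq:cov}
\Cov(G^A(h),G^A(h'))=\frac2\theta\int\!\!\int_{\|y\|\le2}\Cov\bigl(|D_h(v+h'y)|,|D_{h'}(v)|\bigr)\,dy\,dv .
\end{equation}

The variance of $D_h(u)$ is bounded uniformly in $u$. If $v$ is a Lebesgue point of $f$, then
\[
\Cov\bigl(D_h(v+hy),D_h(v+hy')\bigr)=\int K(z+y)K(z+y')f(v-hz)\,dz\to f(v)\|K\|_2^2\,\rho(y-y').
\]
The joint cumulants of order $j\ge3$ are $O((nh^d)^{1-j/2})$. So $(D_h(v),D_h(v+hy))$ has bounded fourth moments and converges in law to a centered normal pair with variances $f(v)\|K\|_2^2$ and correlation $\rho(y)$. A standard normal variable has mean absolute value $\sqrt{2/\pi}$. The absolute values of two standard normal variables with correlation $\rho$ have covariance $\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho-1)$. Parts 1 and 2 now follow by dominated convergence, using \eqref{eq:cov} with $h'=h$.

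For part 3, let $u=v+h'y$ and write $D_{h'}(v)=U+V$, where $U$ is the contribution of the points in $B(u,h)$. As $K$ and $f$ are bounded, $U$ has variance at most $C\theta^2$ and fourth cumulant at most $C\theta^4/(nh^d)$. Thus $\|U\|_{L^4}\le C\theta$. The variable $V$ is symmetric and independent of $(U,D_h(u))$, and
\[
\tfrac12\bigl(|U+V|+|U-V|\bigr)=|V|+(|U|-|V|)_+ .
\]
Therefore
\[
\bigl|\Cov(|D_h(u)|,|D_{h'}(v)|)\bigr|=\bigl|\Cov\bigl(|D_h(u)|,(|U|-|V|)_+\bigr)\bigr|\le C\theta\,\|D_h(u)\|_{L^2}\,\PP(|U|>|V|)^{1/4}.
\]
So the inner integral in \eqref{eq:cov}, divided by $\theta$, is bounded, and it suffices to show that this ratio tends to $0$ at each Lebesgue point $v$. If $f(v)>0$, then $D_{h'}(v)$ has a nondegenerate normal limit while $U\to0$ in probability. Hence $\PP(|U|>|V|)\le\PP(|D_{h'}(v)|\le2|U|)\to0$ for each $y$. If $f(v)=0$, we use instead
\[
\int_{\|y\|\le2}\|D_h(v+h'y)\|_{L^2}^2\,dy\le\frac{\|K\|_2^2}{(h')^d}\int_{B(v,3h')}f\to0 .
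\]
This proves part 3. \qed

\pf{Theorem \ref{thm:exact}}
Let $p$ be the density of $P$. Fix $R\ge1$ such that $A=\{x:\|x\|\le R,\ p(x)\le R\}$ has positive mass, and put $\tau^2=2P(A)\sigma_K^2$. We will show that, for either sign,
\begin{equation}\label{eq:goal}
\E\sup_{h>0}\bigl(\pm G^A(h)\bigr)=(\tau+o(1))\sqrt{2\log\log n}.
\end{equation}
Together with \eqref{eq:depois} and \eqref{eq:trunc}, this gives
\[
\limsup_{n\to\infty}\left|\sqrt{\frac n{\log\log n}}\;\E\sup_{h>0}\bigl(\pm\overline{\Gamma_n(h)}\bigr)-\sqrt{P(A)}\,\sigma_K\right|\le C\,P(A^c)^{1/4},
\]
with $C$ independent of $R$. Letting $R\to\infty$ shows that the means converge. The variances of the normalized suprema tend to $0$ by \eqref{eq:mcd}, and the theorem follows.

In the proof of \eqref{eq:goal}, $n$ is large and constants may depend on $R$. Let
\[
\chi=(\log\log n)^2,\qquad I=[n^{-1/d}e^{\chi},\,e^{-\chi}].
\]

{\em Step 1: bandwidths outside $I$.} The intervals $[n^{-1/d},n^{-1/d}e^\chi]$ and $[e^{-\chi},R]$ have logarithmic length at most $2\chi$. By Lemma \ref{lem:chain} with $q=2b+\log\chi$, the supremum of $|G^A|$ over them has mean at most $C\sqrt{\log\chi}$.

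For the two remaining ranges take $q=2b$. Let $G_\infty=\overline{|\nu(A)|}/\sqrt n$. By \eqref{eq:move} with $\pi\equiv0$,
\[
\|G^A(h)-G_\infty\|_{L^q}\le C(R/h)^a,\qquad h\ge R .
\]
Let $G_0=\overline{(\eta_++\eta_-)(A)}/\sqrt n$. We have $F^A(h)=(\eta_++\eta_-)(A)-2V$, where
\[
V=\int\min\bigl\{K_h*(\eta_+|_A),\,K_h*(\eta_-|_A)\bigr\}.
\]
Adding a point at $x$ to one of $\eta_\pm$ changes $V$ by at most $1$. It leaves $V$ unchanged unless the other process has a point in $A\cap B(x,2h)$, which has probability at most $Cnh^d$. The Poincar\'e inequality \citep[Theorem 18.7]{last} bounds the variance of a function of a Poisson process by the integral, against the intensity, of the mean squared effect of adding one point. It gives $\Var\,V\le Cn^2h^d$, that is, $\|G^A(h)-G_0\|_{L^2}\le C\sqrt{nh^d}$. Both $G^A(h)$ and $G_0$ have bounded norms in $L^{2q-2}$, and $\E|Z|^q\le\|Z\|_{L^2}\|Z\|_{L^{2q-2}}^{q-1}$ for any $Z$. Hence
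\[
\|G^A(h)-G_0\|_{L^q}\le C(nh^d)^{1/(2q)},\qquad h\le n^{-1/d}.
\]
For $j\ge0$, apply Lemma \ref{lem:chain} to $G^A-G_\infty$ on $[Re^j,Re^{j+1}]$, and to $G^A-G_0$ on $[n^{-1/d}e^{-j-1},n^{-1/d}e^{-j}]$. Each supremum has mean at most $Ce^{-cj}$. Summing over $j$, we conclude that
\[
\E\sup_{h\notin I}|G^A(h)|\le C\sqrt{\log\chi}=o(\sqrt{\log\log n}).
\]
It is thus enough to prove \eqref{eq:goal} for the supremum over $I$.

{\em Step 2: discretization.} Fix $\kappa\in(0,1)$. Let $h_1<\cdots<h_m$ be the points $n^{-1/d}e^{\chi+j\kappa}$, $j\ge0$, that lie in $I$. Then $m\sim\log n/(d\kappa)$. Apply Lemma \ref{lem:chain} to $G^A(h)-G^A(h_j)$ on $[h_j,e^\kappa h_j]$, with $q=2b+\log m$ and $\epsilon_0=\kappa^a$. Taking the maximum over $j$ costs a factor $m^{1/q}\le e$. So, with $C$ independent of $\kappa$,
\begin{equation}\label{eq:grid}
0\le\E\sup_{h\in I}\bigl(\pm G^A(h)\bigr)-\E\max_j\bigl(\pm G^A(h_j)\bigr)\le C\kappa^{a/2}\sqrt{2b+\log m}.
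\end{equation}

{\em Step 3: normal approximation.} Let $s=e^{-\chi/2}$. Then $s$ tends to $0$ faster than any power of $1/\log n$, and $ns^d\to\infty$. Let $A'$ be the set of points of $A$ at distance more than $e^{-\chi}$ from the boundaries of the cubes of $\cQ_s$. Then $P(A\setminus A')\le Cs$. For $h\in I$, kernels centered at points of $A'$ in different cubes have disjoint supports. Consequently
\[
\bigl(G^{A'}(h_j)\bigr)_{j\le m}=\sum_{Q\in\cQ_s}\bigl(G^{A'\cap Q}(h_j)\bigr)_{j\le m}
\]
is a sum of at most $Cs^{-d}$ nonzero independent centered vectors. By \eqref{eq:delete},
\begin{equation}\label{eq:blocks}
\|G^A(h_j)-G^{A'}(h_j)\|_{L^2}\le C\sqrt s,\qquad\|G^{A'\cap Q}(h_j)\|_{L^3}\le Cs^{d/2}.
\end{equation}
Let $\zeta$ be a centered Gaussian vector with the same covariance as $(G^{A'}(h_j))_{j\le m}$. We compare the two by Lindeberg's method with a smoothed maximum, as in \citet{chatterjee}. Let $\beta=\log m$ and $\Psi(x)=\beta^{-1}\log\sum_je^{\beta x_j}$. Then $0\le\Psi(x)-\max_jx_j\le1$, and the third derivative of $\Psi$ in a direction $y$ is at most $8\beta^2\max_j|y_j|^3$ in absolute value. Replace the summands, one at a time, by independent Gaussian vectors with the same covariances. By Taylor's formula and \eqref{eq:blocks}, each replacement changes the mean of $\Psi$ by at most $C\beta^2ms^{3d/2}$. Therefore
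\begin{equation}\label{eq:lindeberg}
\Bigl|\E\max_j\bigl(\pm G^A(h_j)\bigr)-\E\max_j\zeta_j\Bigr|\le Cm\sqrt s+1+C\beta^2ms^{d/2}=1+o(1).
\end{equation}

{\em Step 4: the Gaussian maximum.} Lemma \ref{lem:cov} applies to arbitrary sequences of bandwidths in $I$. With \eqref{eq:blocks}, it shows that $\Var\,\zeta_j\to\tau^2$ uniformly in $j$, and that $\Cov(\zeta_i,\zeta_j)\to0$ uniformly over pairs with $|\log(h_i/h_j)|\ge\chi$. The first fact gives
\[
\E\max_j\zeta_j\le(\tau+o(1))\sqrt{2\log m}.
\]
For the reverse inequality, choose $m'\ge c\log n/\chi$ grid points whose logarithms are at least $\chi$ apart. For any two of them, $\E(\zeta_i-\zeta_j)^2\ge2(\tau-o(1))^2$. By the Sudakov--Fernique inequality, their expected maximum is at least $\tau-o(1)$ times that of $m'$ independent standard normal variables. Hence
\[
\E\max_j\zeta_j\ge(\tau-o(1))\sqrt{2\log m'}.
\]
Both $\log m$ and $\log m'$ are asymptotic to $\log\log n$. Combining these bounds with \eqref{eq:grid} and \eqref{eq:lindeberg}, and then letting $\kappa\to0$, proves \eqref{eq:goal}. \qed

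\pf{Theorem \ref{thm:bounds}}
Let $M_n=\sup_{h>0}\bigl(\sqrt n\,|\overline{\Gamma_n(h)}|-2\sqrt{\ell_n(h)}\bigr)_+$. By Theorem \ref{thm:conc}, $\PP(M_n>C+t)\le e^{-t^2}$. For each $\epsilon>0$ there is $C_\epsilon$ such that $2\sqrt{\log\log(3+x^2)}\le\epsilon x+C_\epsilon$ for all $x\ge0$. Hence
\begin{equation}\label{eq:relative}
|\Gamma_n(h)-\gamma_n(h)|\le\epsilon\gamma_n(h)+\frac{C_\epsilon+M_n}{\sqrt n}\qquad\text{for all }h>0 .
\end{equation}

(1) Combine \eqref{eq:relative} for $\epsilon=1$ with Lemma \ref{lem:mean} and the inequality $\psi_n(h)\ge n^{-1/2}$.

(2) By \eqref{eq:relative} for $\epsilon=1/2$ and Lemma \ref{lem:mean}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:low1}
c\,\psi_n(h)\le\Gamma_n(h)+C\sqrt{\log(e/\delta)/n}\qquad\text{for all }h>0 .
\end{equation}
We absorb the last term by using one test function for all $h\le H$. Let $\omega$ attain the maximum that defines $v_H$. The variances of $\cos(\omega\cdot X_1)$ and $\sin(\omega\cdot X_1)$ add up to $v_H$. So one of these two functions, say $g$, has $\Var\,g(X_1)\ge v_H/2$. For $h\le H$, (K0) gives $|\cF K(h\omega)|\ge\int\cos(h\omega\cdot z)K(z)\,dz\ge\cos1>1/2$. Therefore, for all $h\le H$,
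\[
2\Gamma_n(h)\ge\bigl|\cF(\hat p_{h,X}-\hat p_{h,Y})(\omega)\bigr|\ge\frac1{2n}\Bigl|\sum_{i=1}^n\bigl(g(X_i)-g(Y_i)\bigr)\Bigr| .
\]
The summands are i.i.d., centered and bounded by $2$, and their variance is at least $v_H$. By the Berry--Esseen theorem,
\begin{equation}\label{eq:low2}
\PP\Bigl(\inf_{h\le H}\Gamma_n(h)\le\frac\delta{16}\sqrt{v_H/n}\Bigr)\le\frac\delta4+\frac C{\sqrt{nv_H}}\le\frac\delta2 ,
\end{equation}
where the last step uses the condition on $n$. By \eqref{eq:low1} and \eqref{eq:low2}, with probability at least $1-\delta$ we have $\psi_n(h)\le C\,\Gamma_n(h)\sqrt{\log(e/\delta)}/(\delta\sqrt{v_H})$ for all $h\le H$.

(3) From \eqref{eq:psi}, $\sqrt n\,\psi_n(h)\ge\min\{\sqrt n,(\max_{Q\in\cQ_h}P(Q))^{-1/2}\}$. If $P$ has no atoms, the maximum tends to $0$ with $h$. By Lemma \ref{lem:mean}, $\inf_{h\le H_n}\sqrt n\,\gamma_n(h)\to\infty$. Divide \eqref{eq:relative} by $\gamma_n(h)$, let $n\to\infty$, and then let $\epsilon\to0$. \qed

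\pf{Corollary \ref{cor:density}}
(1) Choose $R$ so that $A=\{p\le R\}$ has positive mass. Since $P(A\cap Q)\le Rh^d$ for $Q\in\cQ_h$, we have $\psi_n(h)\ge P(A)\min\{1,(Rnh^d)^{-1/2}\}$. Now apply part 2 of Theorem \ref{thm:bounds}.

(2) Let $z_Q$ be the center of $Q$. For $h\le H$, the Cauchy--Schwarz inequality gives
\[
n\psi_n(h)^2\le\sum_{Q\in\cQ_h}P(Q)(1+\|z_Q\|)^r\sum_{Q\in\cQ_h}(1+\|z_Q\|)^{-r}\le C'h^{-d},
\]
where $C'$ depends on $P$, $r$ and $H$. Also $\psi_n\le1$. Now apply part 1 of Theorem \ref{thm:bounds}.

(3) By part 1 of Lemma \ref{lem:cov} and \eqref{eq:depois}, $\sqrt{nh^d}\,\gamma_n(h)\to\pi^{-1/2}\|K\|_2\int\sqrt p$ along every sequence of bandwidths in $[h_n,H_n]$, and hence uniformly. Now apply part 3 of Theorem \ref{thm:bounds}. \qed

\pf{Corollary \ref{cor:select}}
By Jensen's inequality, $\Lambda_n(h)\le\E[\Gamma_n(h)\mid X]$. Let $M_n'=\E[M_n\mid X]$. We use \eqref{eq:relative} twice with $\epsilon/3$ in place of $\epsilon$, the first time integrating over $Y$. For all $h>0$,
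\[
\Lambda_n(h)\le\Bigl(1+\frac\epsilon3\Bigr)\gamma_n(h)+\frac{C_\epsilon+M_n'}{\sqrt n},\qquad
\Bigl(1-\frac\epsilon3\Bigr)\gamma_n(h)\le\Gamma_n(h)+\frac{C_\epsilon+M_n}{\sqrt n}.
\]
The tail bound for $M_n$ gives $\E e^{M_n^2/4}\le C$, and by Jensen's inequality the same holds for $M_n'$. So both variables are at most $C\sqrt{\log(e/\delta)}$ with probability at least $1-\delta$. Since $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$, the result follows. \qed

\end{document}
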